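\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\y}{\boldsymbol y}
\newcommand{\steta}{\boldsymbol\eta}
\newcommand{\KN}{\boldsymbol\sigma}
\newcommand{\Chat}{\widehat{\boldsymbol C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{One Sounding Signal for All Causal Scattering Functions, with Minimax Optimal Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
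\maketitle

\begin{abstract}
A radar target with wide-sense stationary uncorrelated scattering is described by its scattering function. Pfander and Zheltov recover a compactly supported scattering function with a delta train adapted to a bounding box of integer area $L\ge2$. Their condition number on the box is at least $\sqrt{L+1}$, and their estimator averages independent soundings.

We give one explicit signal, of constant modulus and infinite duration, that identifies every causal scattering function of finite total power. In an asymptotic $L^2$ norm of the echo autocorrelation, its condition number on any causal support set of finite area $\Delta$, bounded or not, is exactly $\sqrt{1+\Delta}$. Among finite energy pulses, periodic delta trains, and their combinations and limits, this is the optimal worst-case value for every $\Delta$, even if the support is known in advance. For strictly stationary ergodic targets, a matched filter estimator converges from a single echo after integration against a test function. This needs neither Gaussianity nor a bound on the support.
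\end{abstract}

\section{Introduction}
A delay-Doppler radar transmits a signal $x$ and observes the echo returned by a randomly varying target. Put $e(t)=e^{2\pi it}$ and $\pi(z)x(t)=e(\nu t)x(t-\tau)$ for $z=(\tau,\nu)$. The echo is modeled as\footnote{Random quantities are in boldface. The indicator of a set $S$ is $\chi_S$ and its Lebesgue measure is $|S|$. We write $f\otimes f$ for the operator $\ip{\,\cdot\,,f}f$. Constants implied by $\lesssim$ are absolute.}
\[
\y(t)=\int \pi(z)x(t)\,\steta(dz).
\]
Under wide-sense stationarity with uncorrelated scattering (WSSUS), the spreading function $\steta$ is a zero mean orthogonal random measure, so that $\E|\int h\,d\steta|^2=\int|h|^2\,dC$. We assume that the scattering measure $C$ is finite and \emph{causal}, that is, carried by $\HH=[0,\infty)\times\R$. Its density, when there is one, is the \emph{scattering function} and is also denoted by $C$. The autocorrelation of the echo is
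\begin{equation}\label{eq:A}
A_C(t,t')=\E\,\y(t)\overline{\y(t')}=\int\pi(z)x(t)\,\overline{\pi(z)x(t')}\,dC(z).
\end{equation}
The last expression also defines $A_f$ for complex $f\in L^1(\HH)$, such as a difference of two scattering functions.

The criteria of Kailath and Bello \cite{Kailath,Bello} tie the measurability of a channel to a spread of area at most one. Second order statistics are not subject to this limit. Following \cite{OPZ,PZ2,PZ3}, Pfander and Zheltov \cite{PZ} recover a compactly supported scattering function from $A_C$ by sounding with $\sum_k c_{k\bmod L}\,\delta(t-kT)$, where $c\in\mathbb C^L$. The parameters $T$ and $L$ must be fitted to the support, since a translation of $C$ by $(LT,0)$ does not change $A_C$.

In this paper we replace these trains by one signal that is fixed once and for all. It determines every finite causal $C$, and for explicit intervals $I_n$ and constants $\gamma_n$ it satisfies
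\begin{equation}\label{eq:iso}
\lim_{n\to\infty}\gamma_n\iint_{I_n\times I_n}|A_f(t,t')|^2\,dt\,dt'=\|f\|_2^2+\Big|\int f\Big|^2,\qquad f\in L^1\cap L^2(\HH).
\end{equation}
This is Theorem~\ref{thm:main}. Uniqueness alone is classical: a Gaussian pulse provides it, because its ambiguity function has no zeros (see \cite{Gaarder,KLSW}). However, no pulse of finite energy is stable on any set of positive area (Lemma~\ref{lem:basic}), whereas \eqref{eq:iso} gives stability on all subsets of $\HH$ of finite area at once.

\subsection{Estimation problem}
In practice $A_C$ is not observed. The estimator of \cite{PZ} averages $J$ independent echoes of infinite duration. For Gaussian scatterers, the variance bound stated there is of order $L^2\|C\|_1^2/J$.

We use a single echo and the traditional matched filter statistic \cite{Green,Gaarder}, with the received power subtracted. After integration against a test function, it converges in mean for every strictly stationary ergodic target (Theorem~\ref{thm:erg}). For Gaussian targets we compute the limiting variance, and for square integrable $C$ we give a variance bound that does not involve the support (Theorem~\ref{thm:var}). Our estimator is unbiased only asymptotically.

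\subsection{Channel sounding and condition numbers}
On a box of area $L\ge2$, the trains of period $L$ in \cite{PZ} have condition number at least $\sqrt{L+1}$. Equality holds exactly for fiducial vectors $c$, the subject of Zauner's conjecture. Zhu and Wang \cite{ZW} approach this value in large prime dimensions, and Li \cite{Li} gives explicit weights with polynomial bounds in all dimensions. In these results the dimension is the area of the box.

By \eqref{eq:iso}, our signal has condition number $\sqrt{1+|S|}$, where $S$ is the support itself, and no fiducial vector is needed. Section~\ref{sec:opt} compares this with the best value $\kappa(S)$ for a sounding scheme designed with knowledge of $S$. The schemes considered are pulses, periodic trains, and their combinations and limits, all judged by the unweighted $L^2$ norm of the autocorrelation. We prove
\[
\max(1,|S|)\le\kappa(S)^2\le1+|S|,
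\]
and show that both bounds are sharp for every value of the area. For a rectangle of area $\Delta\ge1$, the upper bound exceeds $\kappa(S)^2$ by at most $(6+\log\Delta)/\Delta$. Moreover, a fixed scheme that is asymptotically optimal on large squares cannot beat our signal on any set.

Several ingredients come from earlier work. The signal is built from the cubic phase codes of Alltop \cite{Alltop}. Cancellation of fourth order code correlations is the principle behind the random and alternating codes of incoherent scatter radar \cite{Sulzer,LH}. The limiting ambiguity shape, a point mass on a flat pedestal, is the ideal thumbtack of radar theory. It also arises as an average over random lattice states in \cite{CIBA}. Our lower bounds use the self-transform property of the ambiguity function \cite{Sussman}, in the spirit of the volume bounds of Price and Hofstetter \cite{PH}. To our knowledge, the identity \eqref{eq:iso} for one deterministic signal, the sharp bounds on $\kappa$, and the consistency theorem are new.

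\section{Scattering function identification}
Let $V_gf(z)=\ip{f,\pi(z)g}$. For $a=(a_1,a_2)$ put $e_a(z)=e(\nu a_1-\tau a_2)$. The symplectic Fourier transform $\F h(a)=\int h\,e_a\,dz$ is a unitary involution. Moyal's formula gives Sussman's identity \cite{Sussman}
\begin{equation}\label{eq:suss}
\F\big(|V_gf|^2\big)=V_ff\;\overline{V_gg},\qquad f,g\in L^2(\R).
\end{equation}
With $r_f(z)=\int f(w+z)\overline{f(w)}\,dw$, expanding the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:HS}
\Big\|\int f(z)\,\pi(z)g\otimes\pi(z)g\,dz\Big\|_{HS}^2=\int r_f\,|V_gg|^2,\qquad f\in L^1(\R^2),\ g\in L^2(\R).
\end{equation}

We quote one result from number theory, the Hardy--Littlewood bound for incomplete Gauss sums \cite{HL,FJK,Osk}. If $p$ is an odd prime and $p\nmid j$, then $|\sum_{k=1}^Ne(jk^2/p)|\lesssim\sqrt p$ for all $N\le p$. It implies
\begin{equation}\label{eq:gauss}
\Big|\sum_{k\in I}e(jk^2/p+\xi k)\Big|\lesssim\sqrt p
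\end{equation}
for every real $\xi$ and every interval $I$ of at most $p$ integers. For $\xi\in p^{-1}\Z$, complete the square modulo $p$. Any other $\xi$ is within $1/p$ of such a value, and summation by parts applies.

\subsection{The sounding signal}
For $n\ge2$ let $p_n$ be the least prime above $2^n$, so that $p_n<2^{n+1}$. Define a chip rate, a duration and a normalizing constant by
\[
W_n=p_n^{1/4},\qquad U_n=p_n^{3/4},\qquad \gamma_n=\frac{3W_n}{2U_n}=\tfrac32p_n^{-1/2}.
\]
Let $t_2=0$, $t_{n+1}=t_n+U_n$ and $I_n=[t_n,t_{n+1})$. From now on the sounding signal is
\begin{equation}\label{eq:x}
x=\sum_{n\ge2}x_n,\qquad x_n(t)=\chi_{I_n}(t)\,e\Big(\frac{\lfloor W_n(t-t_n)\rfloor^3}{p_n}\Big).
\end{equation}
The block $x_n$ consists of $p_n$ chips of length $1/W_n$, and $|x|=1$ on $[0,\infty)$. In computations with a single block we drop the index from $p_n,W_n,U_n,\gamma_n$.

Let $\psi(\tau,\nu)=(1+\tau^2)^{-1}(1+\nu^2)^{-1}$. Our space of test functions $\mathcal T$ consists of the continuous $\varphi$ on $\R^2$ for which $\varphi/\psi$ vanishes at infinity, with norm $\|\varphi\|_*=\sup|\varphi|/\psi$. Let $\mathcal D$ be the set of Schwartz functions for which
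\[
\varphi^\vee(\tau,s)=\int\varphi(\tau,\nu)e(\nu s)\,d\nu
\]
has compact support. It is dense in the Schwartz space, and hence in $\mathcal T$.

The reconstruction uses the following operators on $L^2(\R)$:
\[
\Phi_n^\varphi=\int\varphi(w)\,\pi(w)x_n\otimes\pi(w)x_n\,dw,\qquad
B_n^\varphi=\gamma_n\Phi_n^\varphi-\frac1{U_n}\Big(\int\varphi\Big)\mathrm{Id}.
\]
They are controlled by the Hilbert norm $N_n$ defined by
\[
N_n(f)^2=\gamma_n\int\psi\,|V_{x_n}f|^2+\frac{\|\psi\|_1}{U_n}\|f\|_2^2 .
\]
Indeed,
\begin{equation}\label{eq:N}
|\ip{B_n^\varphi f,g}|\le\|\varphi\|_*N_n(f)N_n(g),\qquad N_n(f)^2\lesssim\gamma_n\|f\|_2^2 .
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second holds because $U_n^{-1}\le\gamma_n$ and, by Plancherel's theorem, $\int|V_{x_n}f(\tau,\nu)|^2d\nu\le\|f\|_2^2$ for each $\tau$.

\subsection{Uniform ambiguity estimates}
To treat unbounded supports, we need bounds that do not depend on the position of a scatterer.

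\begin{lemma}\label{lem:side}
Let $u=\chi_Jx_n$, where $J$ is any interval. Then $\gamma_n|V_uu|^2\lesssim1+\varsigma$ for a function $\varsigma\ge0$ that satisfies $\int\varsigma\le3/2$ and vanishes for $|\tau|\ge1/W_n$.
\end{lemma}

\begin{proof}
Translate so that $t_n=0$. In $V_uu(z)=\int u(t)\overline{u(t-\tau)}e(-\nu t)\,dt$ write $t=(k+v)/W$ with $k\in\Z$ and $v\in[0,1)$, and put $j=\lfloor v-W\tau\rfloor$. For fixed $v$, the integrand is nonzero for an interval of at most $p$ values of $k$. If this interval is nonempty, then $|j|<p$. Up to a constant, the phase is $(k^3-(k+j)^3)/p-\nu k/W$, with quadratic coefficient $-3j/p$. By \eqref{eq:gauss}, the values of $v$ with $j\neq0$ contribute $O(\sqrt p/W)=O(\gamma^{-1/2})$.

The remaining part is $\int_{E_\tau}e(-\nu t)\,dt$, where $E_\tau$ is the set of $t$ for which $t$ and $t-\tau$ lie in $J$ and in the same chip. Let $\varsigma$ be $\gamma$ times its squared modulus. Since $|E_\tau|\le U(1-W|\tau|)_+$, Plancherel's theorem gives $\int\varsigma\le\gamma U/W=3/2$.
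\end{proof}

The response of a unit scatterer at $z\in\HH$, observed during $I_n$, is $v_{n,z}=\chi_{I_n}\pi(z)x$. Its difference from $\pi(z)x_n$ has modulus at most one and is carried by the symmetric difference of $I_n$ and $I_n+\tau$. Hence \eqref{eq:N} gives
\begin{equation}\label{eq:edge}
N_n\big(v_{n,z}-\pi(z)x_n\big)^2\lesssim\gamma_n\tau .
\end{equation}

\begin{lemma}\label{lem:unif}
For all $n$,
\begin{enumerate}
\item[(a)] $N_n(\pi(z)x_n)\lesssim1$ for $z\in\R^2$, and $N_n(v_{n,z})\lesssim1$ for $z\in\HH$;
\item[(b)] $\gamma_n\|A_f\|^2_{L^2(I_n\times I_n)}\lesssim\|f\|_1^2+\|f\|_2^2$ for $f\in L^1\cap L^2(\HH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In both cases the second term of $N_n^2$ is at most $\|\psi\|_1$. For the first term, let $u=\chi_Jx_m$ with $m\le n$. The function $\F\psi$ is even, bounded and integrable. So \eqref{eq:suss}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:side} yield
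\[
\gamma_n\int\psi\,|V_{x_n}(\pi(z)u)|^2\le\gamma_n\int|\F\psi|\,|V_uu|\,|V_{x_n}x_n|\lesssim(\gamma_n/\gamma_m)^{1/2}\lesssim2^{(m-n)/4}.
\]
The case $u=x_n$ is the first claim. For $\tau\ge0$ we have $v_{n,z}=\sum_{m\le n}\pi(z)(\chi_{I_n-\tau}x_m)$, and the triangle inequality gives the second.

(b) For $g\in L^2(\R)$ define $T_g\colon L^2(|f|\,dz)\to L^2(\R)$ by $T_gh=\int h(z)\pi(z)g\,|f(z)|\,dz$. This operator is linear in $g$, and by \eqref{eq:HS} its Schatten $4$-norm satisfies
\[
\|T_g\|_{S_4}^4=\|T_gT_g^*\|_{HS}^2=\int r_{|f|}\,|V_gg|^2 .
\]
We have $\int r_{|f|}=\|f\|_1^2$ and $r_{|f|}\le\|f\|_2^2$. Lemma~\ref{lem:side} therefore gives $\|T_{x_m}\|_{S_4}^4\lesssim\gamma_m^{-1}(\|f\|_1^2+\|f\|_2^2)$.

Now let $g=\sum_{m\le n}x_m$. The triangle inequality in $S_4$ and the geometric growth of $\gamma_m^{-1}$ give $\|T_g\|_{S_4}^4\lesssim\gamma_n^{-1}(\|f\|_1^2+\|f\|_2^2)$. By causality, replacing $x$ by $g$ in \eqref{eq:A} leaves $A_f$ unchanged on $I_n\times I_n$. The claim follows from \eqref{eq:HS} and $|r_f|\le r_{|f|}$.
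\end{proof}

\subsection{Fourth order correlations and reconstruction}
The next lemma shows that the fourth order correlation of a block concentrates on the coordinate axes.

\begin{lemma}\label{lem:four}
Fix $d,\xi\in\R$ and $\Psi\in C_c(\R^2)$, and let
\[
G_n(s,h)=\int x_n(t)\,\overline{x_n(t+s)\,x_n(t+h)}\,x_n(t+s+h+d)\,e(\xi t)\,dt .
\]
Then $\gamma_n\iint\Psi G_n$ tends to $\int\Psi(s,0)\,ds+\int\Psi(0,h)\,dh$ if $d=\xi=0$, and to zero otherwise.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $d,\xi,\Psi$, and $n$ is large. Translating to $t_n=0$ multiplies $G_n$ by a unimodular factor, which is $1$ if $\xi=0$. Write $t=(k+v)/W$ as before, and set
\[
i=\lfloor v+Ws\rfloor,\qquad j=\lfloor v+Wh\rfloor,\qquad l=\lfloor v+W(s+h+d)\rfloor .
\]
These integers are $O(W)$ on the support of $\Psi$. We obtain
\[
\gamma\iint\Psi G_n=\frac{3W}{2p}\iint\!\int_0^1\Psi(s,h)\,e(\xi v/W)\,Z\,dv\,ds\,dh,\qquad Z=\sum_ke\Big(\frac{P(k)}p+\frac{\xi k}W\Big),
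\]
where $k$ runs through $p-O(W)$ consecutive integers in $[0,p)$ and
\[
P(k)=3(l-i-j)k^2+3(l^2-i^2-j^2)k+l^3-i^3-j^3 .
\]

Where $l\ne i+j$, we have $Z=O(\sqrt p)$ by \eqref{eq:gauss}. This region contributes $O(p^{-1/4})$. Since $l-i-j=Wd+O(1)$, the case $d\neq0$ is settled.

Where $l=i+j$, we have $P(k)=6ijk+3ij(i+j)$. Thus $Z$ is a geometric sum of frequency $6ij/p+\xi/W$, and $6ij/p=O(W^{-2})$. If $\xi\neq0$, then $Z=O(W)$ and the contribution is $O(W^2/p)$. This settles the case $\xi\ne0$.

It remains to treat $l=i+j$ when $d=\xi=0$. Each pair $(i,j)$ occurs on a set of $(v,s,h)$ of measure $W^{-2}$. If $ij\ne0$, then $Z=O(p/|ij|)$, so these pairs contribute $O(W^{-1}\log^2W)$ in total. If $ij=0$, then $Z=p-O(W)$. The pair $i=j=0$ contributes $O(1/W)$, so we may treat $i=0$ and $j=0$ separately.

With $s=u/W$, the region $i=0$, $l=j$ contributes
\[
\frac32\iint\!\int_0^1\Psi(u/W,h)\,\chi_{[0,1)}(v+u)\,\chi_{[0,1)}\big(\{v+Wh\}+u\big)\,dv\,du\,dh+o(1),
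\]
where braces denote the fractional part. The last factor has period $1/W$ in $h$ and mean $(1-|u|)_+$. The limit is therefore
\[
\frac32\int(1-|u|)_+^2\,du\int\Psi(0,h)\,dh=\int\Psi(0,h)\,dh .
\]
By symmetry, the region $j=0$, $l=i$ gives $\int\Psi(s,0)\,ds$.
\end{proof}

\begin{proposition}\label{prop:ker}
For $\varphi\in\mathcal T$ and $z,z'\in\R^2$,
\[
\big|\ip{B_n^\varphi\pi(z)x_n,\pi(z')x_n}\big|\lesssim\|\varphi\|_*,\qquad
\lim_n\ip{B_n^\varphi\pi(z)x_n,\pi(z')x_n}=\begin{cases}\varphi(z),&z=z',\\0,&z\neq z'.\end{cases}
\]
For $z,z'\in\HH$, the same bound and limit hold for $\ip{B_n^\varphi v_{n,z},v_{n,z'}}$.
\end{proposition}

\begin{proof}
The bounds follow from \eqref{eq:N} and Lemma~\ref{lem:unif}(a). By these bounds and \eqref{eq:edge}, it suffices to prove the first limit for $\varphi\in\mathcal D$. Write $w=(\rho,\omega)$ in the definition of $\Phi_n^\varphi$ and integrate over $\omega$. This gives
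\[
\ip{\Phi_n^\varphi\pi(z)x_n,\pi(z')x_n}=\iiint\varphi^\vee(\rho,t'-t)\,x_n(t-\tau)\overline{x_n(t'-\tau')x_n(t-\rho)}\,x_n(t'-\rho)\,e(\nu t-\nu't')\,dt\,dt'\,d\rho .
\]
Substitute $s=(t'-\tau')-(t-\tau)$ and $h=\tau-\rho$. The integral becomes $e(\nu\tau-\nu'\tau')\iint\Psi G_n$ with
\[
d=\tau'-\tau,\qquad\xi=\nu-\nu',\qquad\Psi(s,h)=\varphi^\vee(\tau-h,s+d)\,e(-\nu's).
\]
By Lemma~\ref{lem:four}, $\gamma_n$ times this quantity tends to $\varphi(z)+\int\varphi$ if $z=z'$, and to zero otherwise.

Finally, $U_n^{-1}\ip{\pi(z)x_n,\pi(z')x_n}$ equals $1$ if $z=z'$. It tends to zero if $\tau\ne\tau'$, by Lemma~\ref{lem:side}. It also tends to zero if $\tau=\tau'$ and $\nu\neq\nu'$, by direct integration.
\end{proof}

The case $z=z'=0$ says that the blocks approach the ideal thumbtack:
\begin{equation}\label{eq:tack}
\gamma_n\int\varphi\,|V_{x_n}x_n|^2\longrightarrow\varphi(0)+\int\varphi,\qquad\varphi\in\mathcal T.
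\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $x$ be the signal \eqref{eq:x}.
\begin{enumerate}
\item[(a)] Every finite measure $C$ on $\HH$ is determined by $A_C$. If $\Sigma_n$ is the integral operator with kernel $\chi_{I_n\times I_n}A_C$, then
\[
\int\varphi\,dC=\lim_n\tr(B_n^\varphi\Sigma_n),\qquad\varphi\in\mathcal T .
\]
\item[(b)] The identity \eqref{eq:iso} holds for every $f\in L^1\cap L^2(\HH)$.
\item[(c)] If $S\subset\HH$ is measurable with $0<|S|<\infty$, then
\[
\|f\|_2^2\le\lim_n\gamma_n\|A_f\|^2_{L^2(I_n\times I_n)}\le(1+|S|)\,\|f\|_2^2,\qquad f\in L^2(S),
\]
and both constants are attained.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\Sigma_n=\int v_{n,z}\otimes v_{n,z}\,dC(z)$, the trace equals $\int\ip{B_n^\varphi v_{n,z},v_{n,z}}\,dC(z)$. Apply Proposition~\ref{prop:ker} and dominated convergence. As $\mathcal T$ contains $C_c(\R^2)$, the limits determine $C$.

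(b) By Lemma~\ref{lem:unif}(b), it is enough to treat a dense subspace of $L^1\cap L^2(\HH)$. We take $f\in\mathcal D$ with $f^\vee$ supported in $[0,R]\times[-R,R]$ for some $R$. Then
\[
A_f(t,t')=\int f^\vee(\tau,t-t')\,x(t-\tau)\overline{x(t'-\tau)}\,d\tau,
\]
and the kernel of $\Phi_n^f$ is the same expression with $x_n$ in place of $x$. This kernel and $\chi_{I_n\times I_n}A_f$ are bounded by $\|f\|_1$ and vanish for $|t-t'|>R$. They agree unless $t$ is within $2R$ of an endpoint of $I_n$. Their $L^2$ distance is thus bounded in $n$, while $\gamma_n\to0$. It remains to note that, by \eqref{eq:HS} and \eqref{eq:tack},
\[
\gamma_n\|\Phi_n^f\|_{HS}^2\longrightarrow r_f(0)+\int r_f=\|f\|_2^2+\Big|\int f\Big|^2 .
\]

(c) Use $0\le|\int f|^2\le|S|\,\|f\|_2^2$. Equality holds on the left for $f$ of mean zero and on the right for $f=\chi_S$.
\end{proof}

\section{Optimality of the condition number}\label{sec:opt}

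\subsection{Sounding schemes}
For a locally finite measure $\mu\ge0$ and compactly supported $f\in L^2(\R^2)$, put $Q_\mu(f)=\int r_f\,d\mu$. By \eqref{eq:HS}, a pulse $g\in L^2(\R)$ produces an autocorrelation of squared norm $Q_\mu(f)$ with $\mu=|V_gg|^2dz$.

The delta trains of \cite{PZ} have the same description. Let $TB=1/L$, and let $\Gamma\subset\Z^2$ index the translates of $[0,T)\times[0,B)$ that cover the support. The data in \cite{PZ} are $K\vec C$, where $\vec C$ lists the restrictions of $C$ to these cells. The matrix $K$ has Gram matrix $(|V_cc(\lambda-\lambda')|^2)_{\lambda,\lambda'\in\Gamma}$, where $V_cc$ is the ambiguity function of $c$ on $\Z_L^2$. Consequently
\[
\|K\vec C\|_{L^2}^2=Q_{\mu_c}(C),\qquad\mu_c=\sum_{j,k\in\Z}|V_cc(j,k)|^2\,\delta_{(jT,kB)} .
\]
Using several signals in separate experiments adds the corresponding measures.

\begin{definition}
The set $\mathcal M$ of \emph{sounding schemes} is the smallest convex cone that contains all measures $|V_gg|^2dz$ and $\mu_c$ and is closed under vague limits of sequences. For measurable $S\subset\R^2$ with $0<|S|<\infty$, let $\alpha(\mu,S)$ and $\beta(\mu,S)$ be the infimum and supremum of $Q_\mu$ over compactly supported unit vectors in $L^2(S)$. Set
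\[
\cond(\mu,S)=\sqrt{\beta(\mu,S)/\alpha(\mu,S)},\qquad\kappa(S)=\inf_{\mu\in\mathcal M}\cond(\mu,S),
\]
with $\cond(\mu,S)=\infty$ if $\alpha(\mu,S)=0$.
\end{definition}

By \eqref{eq:tack}, the measure $\mu_0=\delta_0+dz$ belongs to $\mathcal M$. Its form $Q_{\mu_0}$ is the one in \eqref{eq:iso}, and $\cond(\mu_0,S)=\sqrt{1+|S|}$.

\begin{lemma}\label{lem:basic}
Let $\mu\in\mathcal M$ and $m=\mu(\{0\})$. Then $\mu$ is tempered, and for compactly supported $f\in L^2(\R^2)$,
\begin{equation}\label{eq:dual}
Q_\mu(f)=\int|\F f|^2\,d\mu\ge m\Big|\int f\Big|^2 .
\end{equation}
Moreover, $\alpha(\mu,S)\le m$ and $\beta(\mu,S)\ge m|S|$.
\end{lemma}

\begin{proof}
We first show that $\mu$ is tempered and that $\int\F h\,d\mu=\int h\,d\mu$ for Schwartz functions $h$. For pulses this is \eqref{eq:suss}. For trains it follows from Poisson summation and the analogue of \eqref{eq:suss} on $\Z_L$. Positive combinations preserve the property.

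Suppose that measures $\mu_k$ with this property converge vaguely. Choose $0\le g\in C_c^\infty$ with $r_g\ge1$ on the unit disc $D$. Since $\F r_g=|\F g|^2$,
\[
\mu_k(w+D)\le\int r_g(z-w)\,d\mu_k(z)\le\int|\F g|^2\,d\mu_k=\int r_g\,d\mu_k .
\]
The right side is bounded in $k$ and independent of $w$. So the convergence extends to Schwartz functions, and the limit has the property too.

This proves \eqref{eq:dual} for smooth $f$. For general $f$, let $f_\epsilon$ be its mollifications by smooth compactly supported probability densities. Then $r_{f_\epsilon}\to r_f$ uniformly, with supports in a fixed compact set. Also $|\F f_\epsilon|\le|\F f|$, with pointwise convergence. Fatou's lemma and this inequality give \eqref{eq:dual} in the limit.

Applying \eqref{eq:dual} to indicators of bounded subsets of $S$ gives $\beta\ge m|S|$. Next, $r_{e_af}=e_ar_f$. Average the inequality $\alpha\|f\|_2^2\le Q_\mu(e_af)$ over $a$ with density $\epsilon^2e^{-\pi\epsilon^2|a|^2}$. This gives
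\[
\alpha\|f\|_2^2\le\int r_f(z)\,e^{-\pi|z|^2/\epsilon^2}d\mu(z),
\]
and the right side tends to $m\|f\|_2^2$ as $\epsilon\to0$.
\end{proof}

\subsection{Dependence on the geometry of the support}

\begin{theorem}\label{thm:minimax}
Every set of finite positive area satisfies $\max(1,|S|)\le\kappa(S)^2\le1+|S|$. For every $\Delta>0$,
\[
\sup_{|S|=\Delta}\kappa(S)^2=1+\Delta,\qquad\inf_{|S|=\Delta}\kappa(S)^2=\max(1,\Delta).
\]
Both values are approached by bounded subsets of $\HH$.
\end{theorem}

\begin{proof}
The two inequalities follow from Lemma~\ref{lem:basic} and from $\mu_0\in\mathcal M$.

\emph{The supremum.} Let $q$ be prime and $4\le k\le q$. Let $D\subset\Z_q^2$ be a union of $k$ lines through the origin. A nonzero $d\in\Z_q^2$ lies on at most one of them. Each ordered pair of distinct lines that avoid $d$ represents $d$ as a difference of nonzero points of those lines, and different pairs give different representations. Hence $|D\cap(D+d)|\ge(k-1)(k-2)$. The same bound holds for $d=0$.

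Let $E$ be the union of the cells $q^{-1}(d+[0,1)^2)$ with $d\in\Z^2$ and $d\bmod q\in D$. It is $\Z^2$-periodic, of density $\varrho\le k/q$. For every $z$, the density of $E\cap(E+z)$ is a convex combination of the numbers $q^{-2}|D\cap(D+d)|$. It is therefore at least $(1-3/k)\varrho^2$. Put
\[
S=E\cap[0,k)^2,\qquad f=(1-3/k)^{1/2}\varrho\,\chi_{[0,k-1]^2}.
\]
The intersection of $[0,k)^2$ with its translate by $z$ contains at least $(k-1-|\tau|)_+(k-1-|\nu|)_+$ disjoint unit squares. It follows that $r_{\chi_S}\ge r_f$ everywhere.

Dilate $S$ and $f$ by a common factor so that $|S|=\Delta$. The last inequality persists, and now $\|f\|_2^2\le\varrho\Delta$ and $\int f=(1-3/k)^{1/2}(1-1/k)^2\Delta$. For any $\mu\in\mathcal M$, by \eqref{eq:dual},
\[
\beta\Delta\ge Q_\mu(\chi_S)=\int(r_{\chi_S}-r_f)\,d\mu+Q_\mu(f)\ge m(1-\varrho)\Delta+m\Big(\int f\Big)^2 .
\]
Since $\alpha\le m$, we get $\kappa(S)^2\ge1-k/q+(1-3/k)(1-1/k)^4\Delta$. Let $q\to\infty$ and then $k\to\infty$.

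\emph{The infimum.} If $\Delta\le1$, take $S\subset[0,1)^2$ and the unweighted train with $L=T=B=1$. Then $Q_\mu(f)=\|f\|_2^2$ on $L^2(S)$.

For $\Delta>1$ we borrow the idea of ancilla-assisted channel estimation \cite{CZSJ}. Choose large coprime integers $n_1,n_2$ with $n_1/n_2\ge\Delta$ and $n_1/n_2$ close to $\Delta$. Let $L=n_1n_2$ and $\Gamma=n_2\{0,\dots,n_1-1\}^2$. By the Chinese remainder theorem, $c\in\mathbb C^L$ can be viewed as an $n_1\times n_2$ matrix. The time-frequency shifts indexed by $\Gamma$ then act by left multiplication with the $n_1^2$ shift matrices $Y_\lambda$ of $\mathbb C^{n_1}$. These are unitary, pairwise orthogonal, and traceless for $\lambda\ne0$.

Take $c=n_2^{-1/2}X$ with $X^*X=\mathrm{Id}$. Then
\[
|V_cc(\lambda)|^2=n_2^{-2}|\tr(XX^*Y_\lambda)|^2,\qquad\sum_{\lambda\in\Gamma}|V_cc(\lambda)|^2=n_1/n_2 .
\]
Average over Haar distributed $X$. Unitary conjugation acts irreducibly on traceless matrices, so by Schur's lemma all $\lambda\ne0$ in $\Gamma$ have the same average. This average is $\epsilon=(n_1/n_2-1)/(n_1^2-1)$. By Carath\'eodory's theorem, the averaged measure is a finite convex combination of measures $\mu_c$, so it lies in $\mathcal M$.

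Its Gram matrix on $\Gamma$ has diagonal entries $1$ and all other entries $\epsilon$. The eigenvalues are $1-\epsilon$ and $n_1/n_2$. The cells indexed by $\Gamma$ have total area $n_1/n_2$, and any subset $S$ of area $\Delta$ satisfies $\kappa(S)^2\le(n_1/n_2)/(1-\epsilon)$. This can be made arbitrarily close to $\Delta$.
\end{proof}

The extremal sets in this proof are finely fragmented. For the boxes of \cite{PZ}, the next result shows that $\sqrt{L+1}$ is very nearly a lower bound for all sounding schemes.

\begin{theorem}\label{thm:box}
Let $S$ be bounded, of area $\Delta>0$, and let $\theta=\Delta^{-2}\int r_{\chi_S}|\F\chi_S|^2$. Then
\[
\kappa(S)^2\ge\Delta+\theta^2-1/\Delta .
\]
In particular, if $S$ is a rectangle of area $\Delta\ge1$, then
\[
1+\Delta-\frac{6+\log\Delta}{\Delta}\le\kappa(S)^2\le1+\Delta .
\]
\end{theorem}

\begin{proof}
Let $\mu\in\mathcal M$, $r=r_{\chi_S}$ and $F=\F r=|\F\chi_S|^2$. Both functions are even, $0\le r\le\Delta$, and $\int r=\Delta^2$. By \eqref{eq:dual} and Fubini's theorem,
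\begin{equation}\label{eq:box}
\beta\Delta^2\ge\Delta\int F\,d\mu\ge\int rF\,d\mu=\int r(a)\,Q_\mu(e_a\chi_S)\,da .
\end{equation}
Define bounded positive operators $P$ and $M$ on $L^2(S)$ by
\[
\ip{Pf,f}=Q_\mu(f)-\alpha\|f\|_2^2,\qquad M=\frac1\Delta\int r(a)\,(e_a\chi_S)\otimes(e_a\chi_S)\,da .
\]
The operator $M$ has finite trace, and the right side of \eqref{eq:box} equals $\alpha\Delta^3+\Delta\tr(PM)$.

Plancherel's theorem gives $M\le\mathrm{Id}$, so $M^{1/2}\ge M$. For $u=\Delta^{-1/2}\chi_S$ we have $\ip{Mu,u}=\theta$. Hence $g=M^{1/2}u$ satisfies $\|g\|_2\le1$ and $\int g=\sqrt\Delta\,\ip{g,u}\ge\sqrt\Delta\,\theta$. By Lemma~\ref{lem:basic},
\[
\tr(PM)=\tr(M^{1/2}PM^{1/2})\ge\ip{Pg,g}\ge m\Delta\theta^2-\alpha\ge\alpha(\Delta\theta^2-1).
\]
Inserting this into \eqref{eq:box} proves the first claim.

The number $\theta$ is invariant under rotations and translations of $S$. For a rectangle with sides parallel to the axes, the integral factors. With $\sinc s=\sin(\pi s)/(\pi s)$, it gives $\theta=\theta_1^2$, where $\theta_1=\int(1-|s|/\Delta)_+\sinc^2s\,ds$. Splitting the integral at $|s|=1$ and $|s|=\Delta$,
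\[
1-\theta_1=\int\min(1,|s|/\Delta)\sinc^2s\,ds\le\frac1\Delta\Big(1+\frac2{\pi^2}(1+\log\Delta)\Big).
\]
Therefore $\theta^2=\theta_1^4\ge1-4(1-\theta_1)\ge1-(5+\log\Delta)/\Delta$.
\end{proof}

Fiducial vectors describe the case of equality in \cite{PZ}. When one scheme has to serve all supports, this role is played by $\mu_0$.

\begin{theorem}\label{thm:rigid}
Let $S_j=[-j,j]^2$, and suppose that $\mu\in\mathcal M$ satisfies $\liminf_j\cond(\mu,S_j)^2/|S_j|\le1$. Then
\[
\cond(\mu,S)\ge\sqrt{1+|S|}
\]
for every set $S$ of finite positive area. Equality holds for all $S_j$ if and only if $\mu$ is a positive multiple of $\mu_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, the hypothesis implies $m>0$ and $\limsup_j\alpha(\mu,S_j)\ge m$. The sequence $\alpha(\mu,S_j)$ is nonincreasing, so all its terms are at least $m$. Thus
\[
\int|\F f|^2d\mu\ge m\int|\F f|^2dz
\]
for $f\in C_c^\infty$, and by density for all Schwartz functions $f$. It follows that $\mu\ge m\,dz$. Lebesgue measure has no atom at the origin, so in fact $\mu\ge m\mu_0$. This gives $\beta(\mu,S)\ge m(1+|S|)$, while $\alpha(\mu,S)\le m$.

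Equality for $S_j$ forces $\int r_{\chi_{S_j}}\,d(\mu-m\mu_0)=0$, so $\mu=m\mu_0$ on $(-2j,2j)^2$. The converse is immediate.
\end{proof}

\begin{remark}
For a known compact set $S$, the value $\sqrt{1+|S|}$ can also be approached from above with the procedure of \cite{PZ}. Take a large prime $L$, $T=B=L^{-1/2}$ and $c_j=L^{-1/2}e(j^3/L)$, and let $\Gamma$ index the cells that meet $S$. Evaluating complete Gauss sums gives $K^*K=\mathrm{Id}+L^{-1}(\mathbf 1\mathbf 1^*-D)$. Here $D_{\lambda\lambda'}=1$ if the two cells have the same delay, and $D_{\lambda\lambda'}=0$ otherwise. We have $D\ge0$, $\|D\|=O(\sqrt L)$ and $|\Gamma|/L\to|S|$. Hence the squared condition number of $K$ is at most $1+|S|+o(1)$.
\end{remark}

\section{Scattering function estimation}

\subsection{Construction of the estimator}
We transmit \eqref{eq:x} once. The segment $\y_n=\chi_{I_n}\y=\int v_{n,z}\,\steta(dz)$ of the echo is a random element of $L^2(\R)$ with covariance operator $\Sigma_n$. Define
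\[
\Chat_n(w)=\gamma_n\big|\ip{\y_n,\pi(w)x_n}\big|^2-\frac1{U_n}\|\y_n\|_2^2 .
\]
For $\varphi\in\mathcal T$ we write
\[
\Chat_n[\varphi]=\int\varphi(w)\Chat_n(w)\,dw=\ip{B_n^\varphi\y_n,\y_n}.
\]

\subsection{Bias and variance}
Since $\E\,\Chat_n[\varphi]=\tr(B_n^\varphi\Sigma_n)$, Theorem~\ref{thm:main}(a) shows that the bias tends to zero for every finite causal $C$. For the variance we first adopt the Gaussian model of \cite{PZ}.

\begin{theorem}\label{thm:var}
Let $\steta$ be circularly symmetric Gaussian, with finite scattering measure $C$ on $\HH$, and let $\varphi\in\mathcal T$ be real. Then
\[
\lim_n\var\Chat_n[\varphi]=\sum_z\varphi(z)^2\,C(\{z\})^2 .
\]
If $C\in L^1\cap L^2(\HH)$, then
\[
\var\Chat_n[\varphi]\lesssim2^{-n/2}\,\|\varphi\|_*^2\,\big(\|C\|_1^2+\|C\|_2^2\big),
\]
and $\Chat_n[\varphi]\to\int\varphi\,C$ almost surely.
\end{theorem}

\begin{proof}
The operator $B_n^\varphi$ is self-adjoint, so Isserlis' formula gives
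\[
\var\Chat_n[\varphi]=\tr(B_n^\varphi\Sigma_nB_n^\varphi\Sigma_n)=\iint\big|\ip{B_n^\varphi v_{n,z},v_{n,z'}}\big|^2\,dC(z)\,dC(z').
\]
The limit follows from Proposition~\ref{prop:ker} and dominated convergence. The trace is also at most $\|B_n^\varphi\|^2\|\Sigma_n\|_{HS}^2$. Here $\|B_n^\varphi\|\lesssim\gamma_n\|\varphi\|_*$ by \eqref{eq:N}, and Lemma~\ref{lem:unif}(b) bounds the second factor. The resulting variances are summable, which gives almost sure convergence.
\end{proof}

\begin{remark}
Thus, for Gaussian targets, the estimator is mean square consistent for all $\varphi$ exactly when $C$ has no atoms. No other signal or estimator removes this obstruction. If $C(\{z_0\})>0$, then $\steta(\{z_0\})$ is a nondegenerate Gaussian variable, independent of the rest of $\steta$. Doubling its variance gives an equivalent law for $\steta$. So no estimator based on one realization is consistent for both scattering measures.
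\end{remark}

\subsection{Ergodic targets}
The Kohn--Nirenberg symbol of the target is $\KN(a)=\int e_a\,d\steta$. We call the target \emph{strictly stationary and ergodic} if $\KN(a)=\KN(0)\circ\mathsf T_a$ for a measurable, measure preserving, ergodic action $(\mathsf T_a)_{a\in\R^2}$ on the probability space. No moments beyond the second are assumed.

\begin{theorem}\label{thm:erg}
For every strictly stationary ergodic target with finite scattering measure $C$ on $\HH$, and every $\varphi\in\mathcal T$,
\[
\lim_n\E\,\Big|\Chat_n[\varphi]-\int\varphi\,dC\Big|=0 .
\]
\end{theorem}

\begin{proof}
We write the estimator as a superposition of weighted ergodic averages.

\emph{Step 1: reductions.} For a family $h_z$ in $L^2(\R)$ that is square integrable with respect to $C$, orthogonality of $\steta$ gives
\[
\E\,N_n\Big(\int h_z\,\steta(dz)\Big)^2=\int N_n(h_z)^2\,dC(z).
\]
Combine this with \eqref{eq:N} and Lemma~\ref{lem:unif}(a). First, $\E|\Chat_n[\varphi]|\lesssim\|\varphi\|_*C(\HH)$, so we may assume that $\varphi$ is a Schwartz function. Second, restricting $\steta$ to $\{|z|\le R\}$ changes $\Chat_n[\varphi]$ in $L^1$ by at most a constant times
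\[
\|\varphi\|_*\,C(\HH)^{1/2}\,C(\{|z|>R\})^{1/2},
\]
uniformly in $n$. The restriction satisfies the hypothesis of the theorem. Indeed, $(\int h\,d\steta)\circ\mathsf T_a=\int e_ah\,d\steta$ holds for $h=e_b$, and by density for all $h\in L^2(C)$. So we may assume that $C$ has compact support. By \eqref{eq:edge}, we may then replace $\y_n$ by $\y_n'=\int\pi(z)x_n\,\steta(dz)$.

\emph{Step 2: the weights.} For $g,h\in C_c^\infty(\R^2)$ put
\[
X_n^g(a)=\int g(z)\overline{e_a(z)}\,\pi(z)x_n\,dz,\qquad
\Lambda_n^{\varphi,g,h}(a,b)=\ip{B_n^\varphi X_n^g(a+b),X_n^h(a)} .
\]
Plancherel's theorem for Hilbert space valued functions and Lemma~\ref{lem:unif}(a) give $\int N_n(X_n^g(a))^2da\lesssim\|g\|_2^2$. Hence
\begin{equation}\label{eq:L1}
\int|\Lambda_n^{\varphi,g,h}(a,b)|\,da\lesssim\|\varphi\|_*\|g\|_2\|h\|_2 .
\end{equation}
Fix $g$ equal to $1$ on the support of $C$, and write $\Lambda_n=\Lambda_n^{\varphi,g,g}$.

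For $w=(\rho,\omega)$ we have $\pi(z+w)=e(\nu\rho)\pi(w)\pi(z)$ and $\pi(w)^*B_n^\varphi\pi(w)=B_n^{\varphi(\cdot+w)}$. Substituting $z+w$ for $z$ in $X_n^g$ therefore gives
\[
e_b(w)\,\Lambda_n(a,b)=\Lambda_n^{\varphi(\cdot+w),\,g_w,\,g_w}(a,b),\qquad g_w(z)=e(\nu\rho)g(z+w).
\]
Apply $(1-\partial_\rho^2-\partial_\omega^2)^2$ at $w=0$. This expresses $(1+4\pi^2|b|^2)^2\Lambda_n$ as a finite sum of terms $\Lambda_n^{\varphi',g',h'}$. The Schwartz functions $\varphi'$ and the functions $g',h'\in C_c^\infty$ do not depend on $n,a,b$. By \eqref{eq:L1},
\begin{equation}\label{eq:decay}
\sup_{n,b}\ (1+|b|)^4\int|\Lambda_n(a,b)|\,da<\infty .
\end{equation}

Another application of Plancherel's theorem gives, for $\zeta\in\R^2$,
\[
\int\Lambda_n(a,b)\,e_a(\zeta)\,da=\int g(z)\overline{g(z-\zeta)\,e_b(z)}\,\ip{B_n^\varphi\pi(z)x_n,\pi(z-\zeta)x_n}\,dz .
\]
By Proposition~\ref{prop:ker}, these Fourier transforms are uniformly bounded. They tend to $0$ for $\zeta\neq0$, and to $\ell(b)=\int\varphi|g|^2\,\overline{e_b}$ for $\zeta=0$.

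\emph{Step 3: averaging.} The map $z\mapsto g(z)\pi(z)x_n$ is bounded and uniformly continuous into $L^2(\R)$. Fourier inversion with Gaussian summation therefore gives
\[
\y_n'=\lim_{\epsilon\to0}\int X_n^g(a)\,e^{-\epsilon|a|^2}\KN(a)\,da
\]
in mean square. By \eqref{eq:decay} and dominated convergence,
\begin{equation}\label{eq:rep}
\ip{B_n^\varphi\y_n',\y_n'}=\iint\Lambda_n(a,b)\,\big(\KN(b)\overline{\KN(0)}\big)\circ\mathsf T_a\,da\,db .
\end{equation}

Let $\boldsymbol Y$ be a square integrable random variable. By ergodicity, the spectral projection of the action at frequency zero is the expectation. The spectral theorem and the limits from Step 2 show that, for each $b$,
\[
\int\Lambda_n(a,b)\,\boldsymbol Y\circ\mathsf T_a\,da\longrightarrow\ell(b)\,\E\boldsymbol Y
\]
in $L^2$. By \eqref{eq:L1} and density, the convergence holds in $L^1$ for every integrable $\boldsymbol Y$.

Take $\boldsymbol Y=\KN(b)\overline{\KN(0)}$, for which $\E\boldsymbol Y=\int e_b\,dC$ and $\E|\boldsymbol Y|\le C(\HH)$. The bound \eqref{eq:decay} permits dominated convergence in $b$. Hence \eqref{eq:rep} converges in $L^1$ to
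\[
\int\ell(b)\int e_b\,dC\,db=\int\varphi|g|^2\,dC=\int\varphi\,dC.\qedhere
\]
\end{proof}

\section{Conclusion}
One explicit phase code identifies all causal scattering measures of finite power, and a single echo suffices when the target is strictly stationary and ergodic. The condition number on a support of area $\Delta$ is $\sqrt{1+\Delta}$, whatever its shape or extent. Within the class $\mathcal M$, prior knowledge of the support lowers the squared condition number by at most one, and in the worst case it does not help.

Like a delta train, the signal has unbounded duration and bandwidth, and \eqref{eq:iso} is an asymptotic statement. We have not derived rates for the bias, and we do not claim that the variance rate is optimal. The exact value of $\kappa(S)$ for an overspread rectangle is left open; Theorem~\ref{thm:box} determines its square to within $(6+\log\Delta)/\Delta$.

\end{document}
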